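# How Many Annotators Does Multi-Label Learning Need? Sharp Thresholds for Count-Based Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

In crowdsourced multi-label learning (CMLL), each of the $K$ labels of an instance is seen only through noisy votes. We determine when more instances can make up for few annotators. We assume noise that is instance-independent and independent across labels, a fixed target accuracy, and worst-case label distributions.

For independent annotators who are bounded away from both perfect and useless, example-F1 has a **sharp threshold**. If the votes on each label carry Kullback–Leibler divergence at least $(1+\eta)\log K$, an explicit unbiased risk estimator has bounded variance. If they carry at most $(1-\eta)\log K$, every learner needs $\exp(K^{\Omega(1)})$ instances. This threshold is lower than the one for recovering an arbitrary label vector.

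When all labels share one noise channel, we **characterize the sample complexity of every metric defined by confusion counts**. Its logarithm is determined up to constant factors, a constant rescaling of the accuracy, and an additive $O(\log K)$. For identical annotators this gives exact exponents below the threshold. With three or more independent annotators and nondegenerate class priors, unknown transition matrices cost only a polynomial overhead.

## 1. Introduction

Multi-label learning (MLL) predicts a set of relevant labels for each instance. Since accurate label sets are expensive, they are often replaced by the votes of a crowd. Xia et al. (2024) formulated this problem as CMLL. They separated it from crowdsourced multi-label inference (CMLI), which reconstructs the labels of the annotated instances. For losses that are sums over labels, they gave an unbiased risk estimator and a generalization bound under known transition matrices.

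That bound is valid for any number of annotators, which suggests that a small crowd can always be offset by a moderately larger dataset. However, predictors are judged, in that paper and elsewhere, by metrics such as example-F1 that are not sums over labels. The number of annotators is varied there in an experiment, with no theory to say what should happen. This leaves a basic question: *for a given metric and crowd, how many annotators are needed before learning becomes feasible, and what does it cost to have fewer?*

We answer this question at fixed accuracy and in the worst case over label distributions.

- **Example-F1 (Theorem 1).** Take independent annotators of bounded quality, with arbitrary label-dependent matrices. Let $I_k$ be the Kullback–Leibler (KL) divergence between the votes on label $k$ when it is relevant and when it is not. Then $\exp(K^{o(1)})$ instances suffice if and only if $\sum_k e^{-I_k}\le K^{o(1)}$.
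- **Every count-based metric (Theorem 2).** When the labels share a channel, one explicit index governs the logarithm of the sample complexity. The crowd enters only through the variance of the best unbiased count of relevant labels.
- **Exact exponents (Theorems 3 and 4).** For identical annotators, example-F1, subset accuracy and thresholded overlap become polynomially learnable at $\log K$ divided by, respectively, a KL divergence, the smaller of two KL divergences, and the Chernoff information. We also find the exponent of $K$ in the log sample complexity below each threshold.
- **Unknown crowds (Theorem 5).** With at least three independent annotators per label and nondegenerate priors, the upper bounds survive up to a polynomial. No anchor points are needed.

For example, suppose each annotator errs with probability $0.2$. Learning for example-F1 then needs $1.20\log K$ annotators, whereas recovering arbitrary label vectors needs $4.48\log K$. A learner that sees only majority votes also needs $4.48\log K$.

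## 2. Related Work

### 2.1. Multi-Label Learning with Noisy Labels

Unbiased loss correction is due to Natarajan et al. (2013). Xie & Huang (2023) developed it for Hamming and ranking losses. Schultheis & Babbar (2021) derived the unbiased estimator of a general multi-label loss under missing labels and observed that its variance can explode. Our F1 estimator is a multilinear correction of this kind, applied after a one-sided test on the votes. Zhang & Agarwal (2024) treat non-decomposable functions of a population confusion matrix, which differ from the per-example metrics studied here.

### 2.2. Crowdsourcing

We use the model of Dawid & Skene (1979). Gao et al. (2016) showed that the Chernoff information is the exact error exponent of label inference. Zhang et al. (2016) estimate transition matrices from third moments, and we reuse that method. Logarithmic repetition is also known to be necessary for computing sensitive functions of one input from non-adaptive noisy queries (Reischuk & Schmeltz, 1991). Our lower bounds must withstand a learner that pools superpolynomially many inputs.

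### 2.3. Population Recovery and Polynomial Methods

The closest results are those of De et al. (2017) and Polyanskiy et al. (2017). They estimate the probability of one string under bit flips or erasures, and for bit flips they obtain $\exp(\Theta(K^{1/3}))$ samples at fixed accuracy. They are sharp in the accuracy, which we are not. Our results cover general binary-input channels and every count-based metric, uniformly as the crowd grows. We borrow their use of generating functions.

Our lower bound combines moment matching (Cai & Low, 2011; Han et al., 2018) with the degree bound of Nayak & Wu (1999), which extends Paturi (1992). Han & Niles-Weed (2024) use related orthogonal expansions for permutation mixtures. The boundary behavior of our resolution is modeled on Ditzian & Totik (1987).

## 3. Problem Setting

### 3.1. Multi-Label Learning

Let $K\ge4$, and identify label vectors with subsets of $[K]$. A loss $\ell(h,y)\in[0,1]$ is a **count loss** if, for each prediction $h$, it depends on $y$ only through $|y\cap h|$ and $|y\setminus h|$. Examples are Hamming loss, subset 0/1 loss, and one minus either of
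$$F_1(h,y)=\frac{2|h\cap y|}{|h|+|y|},\qquad \mathrm{Jac}(h,y)=\frac{|h\cap y|}{|h\cup y|}\qquad(0/0=1).$$
The *overlap loss* $\mathbb 1[\mathrm{Jac}<1/2]$ is another. A predictor $f$ has risk $R(f)=\mathbb E\,\ell(f(X),Y)$. We write $\ell_{h,h'}(y)=\ell(h,y)-\ell(h',y)$.

### 3.2. Crowdsourced Multi-Label Learning

The learner sees $n$ independent copies of $(X,Z_1,\dots,Z_K)$, where $Z_k$ collects the votes on label $k$. Given $(X,Y)$, the $Z_k$ are independent, and $Z_k$ has law $P^k_{Y_k}$ on a finite set. We write $\mathbb E_y$ for expectation given $Y=y$.

A **score** for a pair $(P_0,P_1)$ is a function $\phi$ with $\mathbb E_{P_0}\phi=0$ and $\mathbb E_{P_1}\phi=1$. Put $v_i=\mathrm{Var}_{P_i}\phi$. The **count variance** is
$$V(a,b)=\min_\phi\,(a v_1+b v_0).$$
It is the variance of the best additive unbiased count of $a$ relevant labels mixed with $b$ irrelevant ones.

We consider two kinds of crowd.

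- A crowd is **$\tau$-regular** if label $k$ has $M_k\ge1$ conditionally independent annotators. Their transition matrices $T^{mk}$ have all entries at least $\tau$ and satisfy $1-T^{mk}_{01}-T^{mk}_{10}\ge\tau$.
- A crowd is **$\nu$-uniform**, for $\nu\ge1$, if all labels share one pair $P_0\ne P_1$ with overlapping supports and $V(1,1)\le\nu$. The pair is otherwise arbitrary. It may describe unequal or dependent annotators, abstentions, or aggregated votes.

A $\tau$-regular crowd that does not depend on $k$ is $1/(2\tau^2)$-uniform, whatever its size.

Let $n^*(\varepsilon)$ be the least $n\ge1$ with the following property. For every class $\mathcal F$ of at most $2^K$ predictors, some learner that knows the crowd returns $\hat f\in\mathcal F$ with $R(\hat f)\le\min_{\mathcal F}R+\varepsilon$ with probability at least $0.9$, under every law of $(X,Y)$. Our upper bounds extend to any finite class and confidence $1-\delta$ at the cost of a factor $\log(2|\mathcal F|/\delta)$.

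Constants $c,C>0$ may change from line to line. They depend only on those of $\varepsilon,\eta,\tau,\nu$ that are in use, and never on $K$, the crowd size or the loss.

## 4. The Proposed Method and Its Limits

### 4.1. Unbiased Risk Estimator for Example-F1

Given scores $\phi_k=\phi_k(Z_k)$ and $h\ne\emptyset$, define
$$\widehat F_1(h,Z)=2\sum_{k\in h}\phi_k\int_0^1t^{|h|}\prod_{j\ne k}\bigl(1-(1-t)\phi_j\bigr)\,dt. \tag{1}$$
Set $\widehat F_1(\emptyset,Z)=\prod_j(1-\phi_j)$. The integrand is a polynomial, so (1) can be evaluated in time polynomial in $K$. Let
$$I_k=\mathrm{KL}(P_1^k\|P_0^k),\qquad Q_\eta=\sum_{k}e^{-(1-\eta)I_k}.$$

**Theorem 1.** *Consider example-F1, a $\tau$-regular crowd, and $\eta,\varepsilon\in(0,1)$.*

*(a) For suitable scores, (1) is unbiased and has second moment at most $Ce^{CQ_\eta}$ for all $h$ and $y$. Moreover $n^*(\varepsilon)\le CKe^{CQ_\eta}$.*

*(b) If $Q_0\ge K^\eta$ and $K\ge C$, then $n^*(1/100)\ge\exp(K^c)$. This holds on a problem with no features, where the learner may output any label set.*

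*Hence, for fixed $\varepsilon\le1/100$ and any sequence of $\tau$-regular crowds, $n^*(\varepsilon)\le\exp(K^{o(1)})$ if and only if $Q_0\le K^{o(1)}$.*

The proof is in Appendix B. If every $I_k\ge(1+\eta)\log K$, the variance is bounded. If every $I_k\le(1-\eta)\log K$, part (b) applies.

**Remark.** A single spurious label can change $F_1$ by a constant, while a constant rate of missed labels can be corrected. The right aggregator is therefore a test with false-positive rate about $1/K$ and constant power. The exponent of such a test is the KL divergence. Part (b) shows that no learner improves on this threshold.

### 4.2. Sample Complexity of Every Count Loss

Fix a $\nu$-uniform crowd. For $a,b\ge0$ and $L\ge1$, let $S=S_L(a,b)$ be the unique positive solution of
$$S^2=L\,V(a+S,\,b+S).$$
With $u=\min(a,b)$, define the **resolution**
$$r_L(a,b)=\frac SL\left(\sqrt{\frac u{u+S}}+\frac1L\right). \tag{2}$$
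Informally, $e^L$ instances reveal $L$ moments of a count within a window of width $S$. The resolution is the finest scale that these moments describe.

Two predictions $h,h'$ split the labels into four blocks, according to $(h_k,h'_k)$. Call $y'$ an *$L$-neighbor* of $y$ if they agree outside one block, of size $m$ say, and their counts $w,w'$ in that block satisfy $|w-w'|\le r_L(w,m-w)$. Define
$$\Lambda(\varepsilon)=\inf\bigl\{L\ge1:\ |\ell_{h,h'}(y)-\ell_{h,h'}(y')|\le\varepsilon\text{ for all }h,h'\text{ and all }L\text{-neighbors }y,y'\bigr\}.$$

**Theorem 2.** *For every count loss, every $\nu$-uniform crowd and every $\varepsilon\in(0,1/8]$,*
$$c\,\Lambda(8\varepsilon)-C\ \le\ \log n^*(\varepsilon)\ \le\ C\,\Lambda(\varepsilon/16)+C\log K.$$
*The lower bound holds for a class of two predictors and with all class priors in $[1/4,3/4]$.*

The proof is in Appendix C. The learner uses an unbiased estimator of the loss after smoothing it at scale $r_L$. The lower bound shows that nothing finer can be seen.

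### 4.3. Standard Metrics

Define
$$L_+=\min\{L\ge1:L^3\ge V(L^2,K)\},\qquad L_-=\min\{L\ge1:L^3\ge V(K,L^2)\},$$
and $L_{\max}=1+K\,V(1,1)$.

**Theorem 3.** *For a $\nu$-uniform crowd and $\varepsilon\le1/100$, we have $cL-C\le\log n^*(\varepsilon)\le CL+C\log K$, with $L$ as follows.*

| Metric | $L$ |
|---|---|
| Hamming loss | $1$ |
| Example-F1, Jaccard | $L_+$ |
| Subset accuracy | $\max(L_+,L_-)$ |
| Overlap loss | $L_{\max}$ |

*The upper bound with $L_{\max}$ holds for every count loss. For example-F1, the lower bound holds with no features and unrestricted predictions.*

The proof is in Appendix D. To evaluate these quantities, let $\mathsf D_s$ be the Rényi divergence of order $s$ of $P_1$ from $P_0$, so that $\mathsf D_1=\mathrm{KL}(P_1\|P_0)$. Let $\mathsf C=-\min_{t\in[0,1]}\log\sum P_0^{1-t}P_1^t$ be the Chernoff information.

**Theorem 4.** *For a $\tau$-regular crowd of $M$ annotators that does not depend on the label,*
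$$\log L_+=\max_{1\le s\le2}\frac{s-1}{2s-1}\bigl(\log K-\mathsf D_s\bigr)+O(\sqrt M),$$
$$\log L_{\max}=\max(0,\log K-\mathsf C)+O(\sqrt M).$$
*The formula for $L_-$ is that for $L_+$ with $P_0$ and $P_1$ exchanged.*

**Corollary 1.** *Take $M=(\mu+o(1))\log K$ identical $\tau$-regular annotators, and fix $\varepsilon\le1/100$. Let $\mathsf d_s$ and $\mathsf c$ be the divergences of one annotator, and let $\mathsf d_s'$ be the reversed Rényi divergences. The thresholds $\mu^*$ are:*

- *$1/\mathsf d_1$ for example-F1 and Jaccard;*
- *$1/\min(\mathsf d_1,\mathsf d_1')$ for subset accuracy;*
- *$1/\mathsf c$ for the overlap loss.*

*For $\mu>\mu^*$, $n^*(\varepsilon)$ is polynomial in $K$. For $\mu<\mu^*$, it equals $\exp(K^{\gamma+o(1)})$ with $\gamma>0$. For example-F1 and Jaccard,*
$$\gamma=\max_{1\le s\le2}\frac{s-1}{2s-1}\,(1-\mu\,\mathsf d_s). \tag{3}$$
*For subset accuracy, $\gamma$ is the larger of (3) and its version with $\mathsf d'_s$. For the overlap loss, $\gamma=1-\mu\mathsf c$.*

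Both are proved in Appendix E.

### 4.4. Transition Matrix Estimation

**Theorem 5.** *Suppose the crowd is $\tau$-regular with $3\le M_k\le M$, and every class prior lies in $[\rho,1-\rho]$. Let $N$ be an upper bound on $n^*(\varepsilon)$ given by Theorem 1, 2 or 3. Then a learner that does not know the transition matrices attains excess risk $\varepsilon$, with probability $1-\delta$, from*
$$\bigl(NKM/(\rho\tau\varepsilon)\bigr)^{C_0}\log(2|\mathcal F|/\delta)$$
*instances. Here $C_0$ is an absolute constant.*

The proof is in Appendix F. This is a statistical guarantee, and we do not claim that the learner is efficient.

## 5. Numerical Illustration

We report no experiments. The table evaluates $\mu^*$ for identical annotators at the three pairs of error rates used by Xia et al. (2024). Logarithms are natural. The last column is also the threshold for recovering an arbitrary label vector (Gao et al., 2016).

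| $(T_{01},T_{10})$ | Example-F1, Jaccard | Subset accuracy | Overlap loss |
|---|---|---|---|
| $(0.2,0.2)$ | 1.20 | 1.20 | 4.48 |
| $(0.2,0.5)$ | 4.48 | 5.19 | 18.96 |
| $(0.5,0.2)$ | 5.19 | 5.19 | 18.96 |

The last two crowds are equally good for CMLI, but not for learning example-F1.

Theorem 3 also applies after aggregation. In the first row, majority voting over odd $M$ is a symmetric channel with error $q=0.8^{(1+o(1))M}$. This gives $V(a,b)\asymp(a+b)q$ and $L_+\asymp1+(Kq)^{1/3}$. Majority voting therefore moves the F1 threshold from $1.20$ to $4.48$, whichever learner follows it.

## 6. Conclusion

For count-based metrics and a shared channel, the count variance determines the worst-case cost of learning from a crowd. For example-F1, instances cannot replace annotators at subexponential cost below a KL threshold, which lies strictly under the threshold for worst-case label inference.

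Our results are at fixed accuracy, and the hard distributions for F1 may have up to order $K^{2/3}$ relevant labels. Sharp dependence on the accuracy remains open. So does a version of Theorem 2 for label-dependent channels.

## References

Cai, T. T. and Low, M. G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

Dawid, A. P. and Skene, A. M. Maximum likelihood estimation of observer error-rates using the EM algorithm. *J. R. Stat. Soc. C*, 1979.

De, A., O'Donnell, R., and Servedio, R. Sharp bounds for population recovery. arXiv:1703.01474, 2017.

Ditzian, Z. and Totik, V. *Moduli of Smoothness*. Springer, 1987.

Gao, C., Lu, Y., and Zhou, D. Exact exponent in optimal rates for crowdsourcing. In *ICML*, 2016.

Han, Y., Jiao, J., and Weissman, T. Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. In *COLT*, 2018.

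Han, Y. and Niles-Weed, J. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

Natarajan, N., Dhillon, I. S., Ravikumar, P., and Tewari, A. Learning with noisy labels. In *NeurIPS*, 2013.

Nayak, A. and Wu, F. The quantum query complexity of approximating the median and related statistics. In *STOC*, 1999.

Paturi, R. On the degree of polynomials that approximate symmetric Boolean functions. In *STOC*, 1992.

Polyanskiy, Y., Suresh, A. T., and Wu, Y. Sample complexity of population recovery. In *COLT*, 2017.

Reischuk, R. and Schmeltz, B. Reliable computation with noisy circuits and decision trees: A general $n\log n$ lower bound. In *FOCS*, 1991.

Schultheis, E. and Babbar, R. Unbiased loss functions for multilabel classification with missing labels. arXiv:2109.11282, 2021.

Xia, M., Huang, Z., Wu, R., Lyu, G., Zhao, J., Chen, G., and Wang, H. Unbiased multi-label learning from crowdsourced annotations. In *ICML*, 2024.

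Xie, M. and Huang, S. CCMN: A general framework for learning with class-conditional multi-label noise. *IEEE TPAMI*, 2023.

Zhang, M. and Agarwal, S. Multiclass learning from noisy labels for non-decomposable performance measures. arXiv:2402.01055, 2024.

Zhang, Y., Chen, X., Zhou, D., and Jordan, M. I. Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. *JMLR*, 2016.

## A. Preliminaries

The function $V$ is positive, nondecreasing and homogeneous of degree one. In particular $V(a,b)\le\nu\max(a,b)$.

For a score $\phi$, the quantity $av_1+bv_0+\frac{ab}{a+b}$ is $a+b$ times the variance of $\phi$ under the mixture $(aP_1+bP_0)/(a+b)$. Minimizing it by Cauchy–Schwarz gives
$$V(a,b)+\frac{ab}{a+b}=\frac1{J(a,b)},\qquad J(a,b)=\sum_z\frac{(P_1-P_0)^2}{aP_1+bP_0}. \tag{4}$$

The ratio $V(a+x,b+x)/x^2=V(a/x+1,b/x+1)/x$ decreases strictly from $\infty$ to $0$. So $S_L$ is well defined, and $x\le S_L(a,b)$ if and only if $x^2\le LV(a+x,b+x)$.

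**Lemma 1.** *Let $\lambda\ge1$.*

*(i) $S_L$ and $r_L$ are nondecreasing in $a$ and $b$. Multiplying both arguments by $\lambda$ increases each by a factor of at most $\lambda$.*

*(ii) $S_{\lambda L}\ge S_L$ and $r_{\lambda L}\le\lambda^{-1/2}r_L$.*

*Proof.* The claims about $S$ follow from the criterion above and homogeneity. The expression (2) is nondecreasing and homogeneous of degree one in $(u,S)$, which proves (i).

For (ii), write $S=S_L$ and $S_{\lambda L}=sS$ with $s\ge1$. Then
$$s^2S^2=\lambda LV(a+sS,b+sS)\le\lambda S^2\,\frac{u+sS}{u+S}.$$
So the first term of (2) is multiplied by $\frac s\lambda\sqrt{\frac{u+S}{u+sS}}\le\lambda^{-1/2}$. The display also gives $s\le\lambda$, so the second term is multiplied by $s/\lambda^2\le1/\lambda$. ∎

A *corrector of size $B$* is a family of functions $g_{h,h'}(Z)\in[-B,B]$ with $|\mathbb E_yg_{h,h'}-\ell_{h,h'}(y)|\le3\varepsilon/8$ for all $h,h',y$. Estimators with bias at most $5\varepsilon/16$ and second moment at most $\sigma^2$ become a corrector when clipped at $B=16\sigma^2/\varepsilon$.

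**Lemma 2.** *Given a corrector of size $B$, a sample of size $O(B^2\varepsilon^{-2}\log(2|\mathcal F|/\delta))$ gives excess risk at most $\varepsilon$ with probability $1-\delta$. This remains true if the bias is $7\varepsilon/16$.*

*Proof.* Let $\hat D(f,f')$ be the sample mean of $g_{f(X),f'(X)}(Z)$. By Hoeffding's inequality, with probability $1-\delta$ every $\hat D(f,f')$ is within $\varepsilon/2$ of $R(f)-R(f')$. Let $\hat f$ minimize $\max_{f'}\hat D(f,f')$, and let $f^*$ minimize $R$. Then
$$R(\hat f)-R(f^*)\le\max_{f'}\hat D(f^*,f')+\varepsilon/2\le\varepsilon.\qquad∎$$

## B. Proof of Theorem 1

Let $U_k=\log(P_1^k/P_0^k)$. It is a sum of $M_k$ independent terms bounded by $\log(1/\tau)$, with mean $I_k$ under $P_1^k$. Pinsker's inequality gives $I_k\ge2\tau^2M_k$.

**Part (a).** Since $\mathbb E_y[1-(1-t)\phi_j]=t^{y_j}$, the mean of (1) is
$$2\sum_{k\in h}\frac{y_k}{|h|+1+\sum_{j\ne k}y_j}=F_1(h,y).$$
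The case $h=\emptyset$ is immediate.

To choose the scores, consider the event $\mathcal E_k=\{U_k>(1-\eta)I_k\}$. Its probability under $P_0^k$ is $q\le e^{-(1-\eta)I_k}$. By Chebyshev's inequality, its probability under $P_1^k$ is $p\ge1-C/I_k$. So there is a constant $I_*$ such that $I_k\ge I_*$ implies $p\ge0.9$ and $q\le0.1$.

For these labels take $\phi_k=(\mathbb 1_{\mathcal E_k}-q)/(p-q)$. Then $v_1\le1$ and $v_0\le2e^{-(1-\eta)I_k}$. At most $e^{I_*}Q_\eta$ labels remain. For them, use the score of a single annotator, which has $v_0,v_1\le1/(4\tau^2)$.

The second moment of $1-(1-t)\phi_j$ is $1+(1-t)^2v_0$ if $y_j=0$. If $y_j=1$ it is $t^2+(1-t)^2v_1$, which is at most $1$ when $v_1\le1$. Hence each product in (1) has second moment at most $e^{CQ_\eta}$. Also $\mathbb E_y\phi_k^2\le C$ and $|h|\int_0^1t^{|h|}dt\le1$. Minkowski's inequality gives the moment bound, and clipping with Lemma 2 gives the sample bound.

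**Part (b).** We reduce to Theorem 3, whose proof does not use Theorem 1.

Labels with $I_k>\log K$ contribute less than $1$ to $Q_0$. Group the others by $\lceil I_k\rceil$. For large $K$, some integer $j\le\log K+1$ and set of labels $G$ satisfy $I_k\le j$ on $G$ and $|G|e^{-j}\ge K^{\eta/2}$.

Put $\Theta=e^jK^{\eta/4}$. For $k\in G$ we have $M_k\le C\log K$, so Hoeffding's inequality gives
$$P_1^k(U_k>\log\Theta)\le\beta:=K^{-c}\le1/2.$$
Let $q=1/(2\Theta)$, and let $R_2^k$ be $P_1^k$ conditioned on $U_k\le\log\Theta$. Then $qR^k_2\le P_0^k$ and $(1-\beta)R^k_2\le P_1^k$. So for some distributions $R^k_1,R^k_3$,
$$P_0^k=(1-q)R^k_1+qR^k_2,\qquad P_1^k=(1-\beta)R^k_2+\beta R^k_3.$$
The votes on $G$ can therefore be simulated from the single channel $P_0=(1-q,q,0)$, $P_1=(0,1-\beta,\beta)$.

This channel is $1$-uniform, as the score that detects the first symbol shows. It has $J(a,b)\le2/(bq)+\beta/a$. If $L\ge1$ and $L^3\ge V(L^2,|G|)$, then (4) gives
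$$\tfrac12\le L^3J(L^2,|G|)\le4L^3K^{-\eta/4}+\beta L.$$
Thus $L_+\ge K^{c}$ for this channel on $G$. Apply the F1 lower bound of Theorem 3, with all labels outside $G$ irrelevant. Predicting those labels cannot raise $F_1$, since the label sets in that construction are nonempty.

The final claim follows from (a), (b) and Hölder's inequality $Q_\eta\le K^\eta Q_0^{1-\eta}$. ∎

## C. Proof of Theorem 2

### C.1. Upper Bound

Consider a block of $m$ labels, of which $w$ are relevant.

**Lemma 3.** *Let $\operatorname{Re}z\ge0$, and let $\phi$ be a score. Then $\prod_k(1-(1-e^{-z})\phi(Z_k))$ has mean $e^{-zw}$ and second absolute moment at most $\exp(|z|^2m(v_0+v_1))$. If $\operatorname{Re}z>0$ and $|z|^2v_1\le\operatorname{Re}z$, the bound improves to $\exp(|z|^2mv_0)$.*

*Proof.* Put $t=e^{-z}$ and $x=\operatorname{Re}z$. The factors have second moments $1+|1-t|^2v_0$ or $|t|^2+|1-t|^2v_1$, and $|1-t|\le|z|$. This proves the first bound.

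For the second, $1-t=z\int_0^1e^{-sz}ds$ gives $|1-t|\le|z|(1-e^{-x})/x$. Hence $|1-t|^2v_1\le(1-e^{-x})^2/x\le1-|t|^2$. ∎

**Lemma 4 (smoothing).** *For $\eta\in(0,1)$, $L\ge1$ and $m\ge1$, there is a real matrix $\kappa$ on $\{0,\dots,m\}^2$ such that, for every $w$,*
$$\sum_{w'}\kappa(w,w')=1,\qquad\sum_{w'}|\kappa(w,w')|\le1+\eta,\qquad\sum_{|w'-w|>r_L(w,m-w)}|\kappa(w,w')|\le\eta.$$
*Each column $w\mapsto\kappa(w,w')$ has an unbiased estimator whose $L^2$ norm is at most $(m+1)^Ce^{CL}$ for every labeling of the block.*

*Proof.* Take an odd integer $N\in[\lambda L,3\lambda L]$, with $\lambda$ a large constant. By Lemma 1(ii), it suffices to bound displacements by $C_1r_N$ with $C_1$ depending only on $\eta$.

If $m\le2048\nu N$, let $\kappa$ be the identity. Its columns are averages of unimodular multiples of $e^{isw}$ with $|s|\le\pi$. Lemma 3, with the optimal score for $V(1,1)$, bounds the second moments by $e^{O(N)}$.

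Now assume $m>2048\nu N$. Then $S_0:=S_N(0,m)\le m/32$. Put $W_0=\max(4S_0,1)$ and $W_i=2^iW_0$ for $i\le i^*$, where $m/16<W_{i^*}\le m/8$. Since $W_i\ge4S_0$, homogeneity gives
$$N\,V(W_i,m+W_i)\le W_i^2/4. \tag{5}$$

*Step 1: a partition of unity.* Let $\chi_W(w)=\Pr[\mathrm{Bin}(N,e^{-w/W})>N/2]$. This is a polynomial in $e^{-w/W}$ with powers in $(N/2,N]$ and total absolute coefficient sum at most $3^N$. It increases with $W$. By Hoeffding's inequality it is at most $e^{-N/4}$ for $w\ge2W$, and at least $1-e^{-N/4}$ for $w\le W/8$.

Define the left weights $\omega_0=\chi_{W_0}$ and $\omega_i=\chi_{W_i}-\chi_{W_{i-1}}\ge0$. Define right weights in the same way, after exchanging $P_0$ with $P_1$ and $w$ with $m-w$. Let $\omega_*$ be one minus the sum of all these weights. Then $\omega_*\ge-e^{-N/4}$, so the absolute weights sum to at most $1+2e^{-N/4}$.

Say that a weight is *in range* at $w$ under the following conditions, with the mirrored conditions on the right:

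- $\omega_0$, if $w<2W_0$;
- $\omega_i$ for $i\ge1$, if $W_i/16<w<2W_i$;
- $\omega_*$, if $m/128\le w\le127m/128$.

By telescoping, the weights that are out of range total at most $5e^{-N/4}$ in absolute value.

We attach a stochastic matrix $\kappa_\omega$ to each weight and set $\kappa(w,\cdot)=\sum_\omega\omega(w)\kappa_\omega(w,\cdot)$. By symmetry, it is enough to treat the left weights and $\omega_*$.

*Step 2: band-limited noise.* Let $\xi_\theta$ have the Fejér density $(1-\cos\theta x)/(\pi\theta x^2)$. Its characteristic function vanishes outside $[-\theta,\theta]$. With $A=6/\eta$, we have $|\xi_\theta|\le A/\theta$ with probability at least $1-\eta/4$. All displacement bounds below are on this event.

Let $\mathcal K_\theta$ send $w$ to the integer nearest to $\mathrm{dist}(w+\xi_\theta,2m\mathbb Z)$. It moves $w$ by at most $2A/\theta$. Each column extends to a $[0,1]$-valued, $2m$-periodic trigonometric polynomial with frequencies in $[-\theta,\theta]$. On the integers, it is therefore a combination of at most $2m$ characters $e^{isw}$ with $|s|\le\theta$ and coefficients of modulus at most one.

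*Step 3: the weights $\omega_i$, $i\ge1$.* Put $\sigma^2=V(W_i,m)$ and $\theta=\sqrt N/(2\sigma)$, and attach $\mathcal K_\theta$. The product of $\omega_i$ and a column is a combination of terms $e^{-zw}$, with $z=x+is$, $x\in[N/(2W_i),2N/W_i]$ and $|s|\le\theta$.

The optimal score for $V(W_i,m)$ has $v_1\le\sigma^2/W_i$ and $mv_0\le\sigma^2$. By (5),
$$x^2v_1\le x/2,\qquad s^2v_1\le x/2,\qquad|z|^2mv_0\le5N/4.$$
So Lemma 3 estimates each term with second moment at most $e^{5N/4}$.

Suppose $\omega_i$ is in range, and let $S=S_N(w,m-w)$. Then $S^2\ge N\sigma^2/16$. Also $S<W_i<16w$, because $NV(w+W_i,m-w+W_i)\le3W_i^2/4$ by (5). Hence $r_N\ge\sigma/(4\sqrt{17N})$, while the displacement is at most $4A\sigma/\sqrt N$.

*Step 4: the weight $\omega_0$.* Let $\psi(\vartheta)=-W_0\log\cos^2(\vartheta/2)$, and write $w=\psi(\vartheta)$ with $\vartheta\in[0,\pi)$. Send $w$ to the integer nearest to $\min(m,\psi(\vartheta+\xi_N))$.

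Each column has the form $\sum_{j<N}c_j\cos j\vartheta$ with $|c_j|\le2$. Here $\cos j\vartheta=T_j(2e^{-w/W_0}-1)$, where $T_j$ is the Chebyshev polynomial. As a polynomial in $e^{-w/W_0}$, this has absolute coefficient sum $T_j(3)\le6^j$. After multiplication by $\omega_0$, the exponents are real and lie in $[N/(2W_0),2N/W_0]$. The estimate of Step 3 therefore applies.

In range we have $\vartheta<2.4$ and $\vartheta\le2\sqrt{w/W_0}$. Moreover $|\psi'(t)|\le2W_0|t|$ for $|t|\le2.6$. For large $\lambda$, the displacement is thus at most
$$8A\sqrt{wW_0}/N+4A^2W_0/N^2.$$
If $W_0=1$, this is less than one, so the displacement is zero. If $W_0=4S_0$, Lemma 1(i) gives $S_N(w,m-w)\ge S_0/2$. Since $w<8S_0$, the bound is then at most $C_1r_N$.

*Step 5: the weight $\omega_*$.* Put $\sigma^2=V(m,m)$ and $\theta=\sqrt N/\sigma$, and attach $\mathcal K_\theta$. The terms that occur are $e^{-zw}$ with $0\le\operatorname{Re}z\le N/W_{i^*}$ and $|\operatorname{Im}z|\le\theta$, together with their mirror images. By (5), $\sigma^2\le4W_{i^*}^2/N$. The first bound of Lemma 3, with the optimal score for $V(m,m)$, gives second moments at most $e^{5N}$.

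In range, $S=S_N(w,m-w)$ satisfies $N\sigma^2/128\le S^2\le m^2$. So $r_N\ge\sigma/(129\sqrt N)$, while the displacement is at most $2A\sigma/\sqrt N$.

*Conclusion.* The absolute mass moved farther than $C_1r_N$ is at most $(1+2e^{-N/4})\eta/4+5e^{-N/4}\le\eta$. There are $O(\log m)$ weights. Each column of $\kappa$ is thus a combination of the exponentials above with absolute coefficient sum at most $(m+1)^Ce^{O(N)}$. Minkowski's inequality and taking real parts finish the proof. ∎

Now put $\varepsilon'=\varepsilon/16$, $L=2\Lambda(\varepsilon')$ and $\eta=\varepsilon'/40$. Given $h,h'$, regard $\ell_{h,h'}$ as a function of the four block counts. Let $\hat\kappa_j(w'_j)$ be the estimator of Lemma 4 for block $j$, equal to $1$ if the block is empty. Define
$$g_{h,h'}=\sum_{w'_1,\dots,w'_4}\ell_{h,h'}(w'_1,\dots,w'_4)\prod_{j=1}^4\hat\kappa_j(w'_j).$$

The blocks have independent votes, so $g_{h,h'}$ has $L^2$ norm at most $K^Ce^{CL}$. If every count moves by at most its resolution, changing one block at a time shows that $\ell_{h,h'}$ changes by at most $4\varepsilon'$. The bias is therefore at most
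$$4\varepsilon'(1+\eta)^4+8\eta(1+\eta)^3\le5\varepsilon'.$$
Clipping and Lemma 2 give the upper bound.

### C.2. Lower Bound

Let $\mathbb P_t$ be the law of the votes on $m$ labels when a uniformly random set of $t$ of them is relevant. Let $\mathbb P_\pi$ be the mixture of these laws over $t\sim\pi$.

**Lemma 5.** *Let $a+b=m$ with $a,b\ge1$, and let $D\le a$. Suppose $\pi,\pi'$ are supported on $\{a-D,\dots,a\}$ and have equal moments up to order $d$. Then*
$$\|\mathbb P_\pi-\mathbb P_{\pi'}\|_1\le\sum_{j>d}\left(\frac{2e^2D^2}{j\,V(a,b)}\right)^{j/2}.$$

*Proof.* Write $V=V(a,b)$, and let $\phi$ be an optimal score. Any function $\zeta$ is a constant, plus $(\mathbb E_{P_1}\zeta-\mathbb E_{P_0}\zeta)\phi$, plus a function with both means zero. First-order optimality therefore gives
$$a\,\mathrm{Cov}_{P_1}(\phi,\zeta)+b\,\mathrm{Cov}_{P_0}(\phi,\zeta)=V\,(\mathbb E_{P_1}\zeta-\mathbb E_{P_0}\zeta).$$
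Equivalently,
$$E:=P_1-P_0=G_1+G_0,\qquad G_1=\tfrac aV(\phi-1)P_1,\qquad G_0=\tfrac bV\phi P_0.$$
Both $G_i$ have total mass zero. The numbers $\chi_i=\sum G_i^2/P_i$ satisfy $\chi_1/a+\chi_0/b=1/V$.

Let $\mathrm{Sym}$ average over permutations of the coordinates, and let powers denote tensor powers. Substituting $P_0=P_1-E$ in $i$ coordinates gives
$$\mathbb P_{a-i}=\sum_j(-1)^j\binom ij\,\mathrm{Sym}[P_1^{a-j}E^jP_0^b].$$
Since $\binom ij$ is a polynomial of degree $j$ in $i$, the terms with $j\le d$ cancel in $\mathbb P_\pi-\mathbb P_{\pi'}$. The remaining coefficients are at most $\binom Dj\le(eD/j)^j$ in absolute value.

The density of $\mathrm{Sym}[P_1^{n}G_1^k]$ with respect to $P_1^{n+k}$ is an average of $\binom{n+k}k$ orthogonal functions, each of squared norm $\chi_1^k$. For $n=a-j$ and $k\le j$, its $\ell_1$ norm is therefore at most
$$\Bigl(\chi_1^k\Big/\tbinom{n+k}k\Bigr)^{1/2}\le\Bigl(\frac{k\chi_1}{n+k}\Bigr)^{k/2}\le(j\chi_1/a)^{k/2}.$$
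Likewise $\|\mathrm{Sym}[P_0^bG_0^{j-k}]\|_1\le(j\chi_0/b)^{(j-k)/2}$. Expand $E^j$ binomially, and use that $\mathrm{Sym}$ is an $\ell_1$ contraction:
$$\|\mathrm{Sym}[P_1^{a-j}E^jP_0^b]\|_1\le\left(\sqrt{j\chi_1/a}+\sqrt{j\chi_0/b}\right)^j\le(2j/V)^{j/2}.\qquad∎$$

We use Theorem 1.1 of Nayak & Wu (1999), in the following form. Fix $\alpha<1/2$. Suppose a real polynomial takes values in $[-\alpha,1+\alpha]$ on $\{0,\dots,D\}$. Suppose it is within $\alpha$ of $0$ at one of two integers $l,l'$ in this range, and within $\alpha$ of $1$ at the other. With $\Delta=|l-l'|$, its degree is
$$\Omega_\alpha\!\left(\sqrt{D/\Delta}+\sqrt{l(D-l)}/\Delta\right). \tag{6}$$
They state this with $l$ the point farther from $D/2$. Either point may be used, since $|l(D-l)-l'(D-l')|\le D\Delta$.

**Lemma 6.** *For $\varepsilon\in(0,1]$ there is $\lambda=\lambda(\varepsilon,\nu)$ with the following property. Let $L\ge\lambda$ and $F:\{0,\dots,m\}\to[-1,1]$. Suppose $|F(w)-F(w')|>\varepsilon$ and $|w-w'|\le r_L(w,m-w)$. Then there are $\pi,\pi'$, supported within distance $S_L(w,m-w)$ of $w$, such that*
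$$\mathbb E_\pi F-\mathbb E_{\pi'}F>\varepsilon/2,\qquad\mathrm{TV}(\mathbb P_\pi,\mathbb P_{\pi'})\le\tfrac12e^{-L/\lambda}.$$

*Proof.* By symmetry assume $w\le m/2$. Take $\lambda>100\nu^2$, and put $L'=L/\lambda$, $S=S_{L'}(w,m-w)$, $r=r_{L'}(w,m-w)$ and $\Delta=|w-w'|$. Lemma 1(ii) gives
$$1\le\Delta\le\lambda^{-1/2}r\le2\lambda^{-1/2}S/L'.$$
Hence $S\ge5\Delta$. Also $S\le m/4$. Otherwise $S^2\le L'\nu(m+S)\le5\nu L'S$, which gives $r\le10\nu<\sqrt\lambda$, a contradiction.

*The window.* Let $D=\lfloor S\rfloor$, $l=\min(w,\lfloor D/2\rfloor)$, $a=w-l+D$ and $b=m-a$. The window $\{a-D,\dots,a\}$ contains $w$ and $w'$. We have $a\ge\max(w,D)\ge(w+S)/3$ and $b\ge m/4\ge(m-w+S)/5$. Therefore
$$D^2/V(a,b)\le5L'. \tag{7}$$

*Degree.* Suppose a polynomial $p$ is within $\varepsilon/4$ of $F$ on the window. Then $\frac12+\frac15\bigl(p-\frac{p(w)+p(w')}2\bigr)$, shifted to $\{0,\dots,D\}$, meets the conditions of (6) with $\alpha=1/2-\varepsilon/20$. Note that $l(D-l)\ge cS^2w/(w+S)$.

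If the first term of (2) is the larger one in $r$, the second term of (6) is at least $c\lambda^{1/2}L'$. Otherwise the first term of (6) is at least $c\lambda^{1/4}L'$. For large $\lambda$, the degree of $p$ thus exceeds $d=\lceil550L'\rceil$.

*Moment matching.* By linear programming duality, there is a signed measure of norm one on the window that annihilates polynomials of degree at most $d$ and integrates $F$ to more than $\varepsilon/4$. Let $\pi$ and $\pi'$ be twice its positive and negative parts. Since $10e^4<550$, Lemma 5 and (7) give
$$\|\mathbb P_\pi-\mathbb P_{\pi'}\|_1\le\sum_{j>d}e^{-j}\le e^{-L'}.\qquad∎$$

To finish, let $\lambda=\lambda(8\varepsilon,\nu)$ and $L=\Lambda(8\varepsilon)/2$. We may assume $L\ge\lambda$, since otherwise the lower bound is trivial. Some $h,h'$ and some pair of $L$-neighbors have a gap larger than $8\varepsilon$. Freeze the labels outside their block, and apply Lemma 6 to $\ell_{h,h'}$ as a function of the count in the block.

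Let $X$ equal $x_0,x_1,x_2$ with probabilities $\frac12,\frac14,\frac14$. At $x_0$ the labels are fair coins and the two predictors agree. At $(x_1,x_2)$, one predictor outputs $(h,h')$ and the other outputs $(h',h)$. In the first scenario the counts at $(x_1,x_2)$ follow $(\pi,\pi')$, and in the second they follow $(\pi',\pi)$.

The two risks differ by more than $\varepsilon$, with opposite signs in the two scenarios. If $n\le e^{L/\lambda}$, the laws of the sample are within total variation $1/2$. Every learner then errs with probability at least $1/4$ in one scenario. ∎

## D. Proof of Theorem 3

We bound $\Lambda$ and apply Theorem 2. First we record two facts about $L_+$. Their mirror images hold for $L_-$.

Note that $L_+\le\nu K^{1/3}$. With $x=2\nu^2L_+^2$, we get $L_+V(1+x,K+x)\le x^2$. Hence $S_{L_+}(1,K)\le2\nu^2L_+^2$ and $r_{L_+}(1,K)\le C$. By Lemma 1, for every $\eta\in(0,1)$ there is $C$ such that
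$$r_{CL_+}(w,m-w)\le\eta\max(w,1)\qquad\text{for all }0\le w\le m\le K. \tag{8}$$

Next suppose $L_+\ge8$, and put $L=L_+/2$ and $x=L^2/2$. Then $LV(x,K-2+x)\ge\frac L2V(L^2,K)>x^2$, so $r_L(0,K-2)\ge1/2$. Lemma 1(ii) gives
$$r_{L_+/8}(0,K-2)\ge1. \tag{9}$$

**Hamming loss.** We have $r_1(K,K)\le4\nu K$, so Lemma 1 gives $\Lambda\le C$.

**Example-F1 and Jaccard.** By (8), passing to a $CL_+$-neighbor changes $|y|$ and $|y\cap h|$ by at most $\eta|y|$. Both metrics then change by $O(\eta)$, so $\Lambda\le CL_+$.

Conversely, take $h=\{1\}$, $h'=\{2\}$ and $y=\{1\}\cup W$ with $W\subseteq\{3,\dots,K\}$. The loss difference jumps by at least $1/3$ between $|W|=0$ and $|W|=1$. By (9), $\Lambda(8\varepsilon)\ge L_+/8$.

**Subset accuracy.** The loss changes only if some block count moves to or from $0$ or the size of the block. By (8) and its mirror image, this is impossible for $L=C\max(L_+,L_-)$. For the lower bound, use (9) with $h=\emptyset$, $h'=\{1,2\}$ and $y=W$. Then repeat with complements.

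**All count losses.** At $L=L_{\max}$, the number $S=S_L(K,K)$ satisfies $S^2\le L^2+\nu LS$. So $r_L(K,K)\le2(1+\nu)$. All resolutions are then below one at $CL_{\max}$, which gives $\Lambda\le CL_{\max}$.

**Overlap loss.** Take $h=[K]$ and $h'=\emptyset$. The loss difference jumps by one between the counts $w=\lceil K/2\rceil$ and $w-1$. Put $v=V(1,1)$ and $L=Kv/(12\nu^2)$, and assume $L\ge1$. Since $\min(w,K-w)\ge K/3$, we have $S_L(w,K-w)\ge Kv/(6\nu)$. This last number is at most $K/6$, so $r_L(w,K-w)\ge2\nu\sqrt{2/3}>1$. Hence $\Lambda(8\varepsilon)\ge L$.

**Example-F1 with unrestricted predictions.** We may assume that $L_+$, and hence $K$, is large. By (9), Lemma 6 applies with $m=K-2$, $F(j)=2/(3+j)$, $(w,w')=(0,1)$ and accuracy $1/7$. It gives $\pi,\pi'$ supported on $[0,CK^{2/3}]$. Their means $\alpha=\mathbb E_\pi F$ and $\alpha'=\mathbb E_{\pi'}F$ differ by more than $1/14$, and their vote laws are within total variation $\frac12e^{-cL_+}$.

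Define $t$ by $t/3=(1-t)(\alpha+\alpha')/2$. Then $1-t\ge1/3$, so
$$g:=(1-t)(\alpha-\alpha')/2>1/84.$$
With probability $t$, let $Y=\{2\}$. Otherwise let $Y=\{1\}\cup W$, where $W$ is a uniformly random subset of $\{3,\dots,K\}$ whose size follows $\pi$ or $\pi'$. The expected $F_1$ scores are:

- $0$ for $\emptyset$ and $t$ for $\{2\}$, in both scenarios;
- $t+g$ for $\{1,2\}$ under $\pi$, and $t-g$ under $\pi'$;
- at most $\frac32(1-t)\alpha'\le t-g$ for $\{1\}$ under $\pi'$.

Adding any set of labels from $\{3,\dots,K\}$ raises the expected score by at most $2\mathbb E|W|/(K-2)=O(K^{-1/3})$. So regret at most $1/100$ requires predicting label $1$ under $\pi$ and omitting it under $\pi'$. With at most $e^{cL_+}$ samples, this fails with probability at least $1/4$ in one scenario. ∎

## E. Proof of Theorem 4 and Corollary 1

**Lemma 7.** *Let $U$ be a constant plus a sum of $M$ independent variables, each bounded by $\log(1/\tau)$ in absolute value. Put $\Phi=\min_{0\le t\le1}\mathbb Ee^{tU}$. Then $\Phi e^{-C\sqrt M}\le\mathbb E\min(1,e^U)\le\Phi$.*

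*Proof.* The upper bound holds because $\min(1,e^U)\le e^{tU}$. Let $t$ be a minimizer, and let $\tilde{\mathbb E}$ be the expectation tilted by $e^{tU}$. By Jensen's inequality,
$$\mathbb E\min(1,e^U)=\Phi\,\tilde{\mathbb E}e^{-tU^+-(1-t)U^-}\ge\Phi\,e^{-t\tilde{\mathbb E}U^+-(1-t)\tilde{\mathbb E}U^-}.$$
Optimality gives $\tilde{\mathbb E}U\le0$ if $t>0$, and $\tilde{\mathbb E}U\ge0$ if $t<1$. So $t\tilde{\mathbb E}U^++(1-t)\tilde{\mathbb E}U^-$ is at most the tilted standard deviation of $U$. The summands stay independent under tilting, so this is at most $C\sqrt M$. ∎

We may assume $K$ is large. For $a\le b$, put $G=\sum P_1^2/(aP_1+bP_0)$. Expanding the square in (4) gives $|J-G|\le2/b$. Also $G\ge1/(2b)$ by Cauchy–Schwarz, and $J\ge1/((\nu+1)b)$ by (4). Hence $J\asymp G$. For $1\le L\le\sqrt K$, it follows that
$$V(L^2,K)+L^2\asymp\frac{L^2}{H(L)},\qquad H(L):=\mathbb E_{P_1}\min\Bigl(1,\frac{L^2P_1}{KP_0}\Bigr).$$
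The function $H$ is nondecreasing, $V(\lambda^2L^2,K)\le\lambda^2V(L^2,K)$ for $\lambda\ge1$, and $L_+\le\nu K^{1/3}$. Therefore
$$L_+\asymp\min\{L\ge1:LH(L)\ge1\}. \tag{10}$$

By Lemma 7, up to an additive error in $[-C\sqrt M,0]$,
$$\log(LH(L))=\min_{0\le t\le1}\bigl[(1+2t)\log L-t(\log K-\mathsf D_{1+t})\bigr].$$
Let $\Gamma=\max_{0\le t\le1}t(\log K-\mathsf D_{1+t})/(1+2t)\ge0$. Then $LH(L)<1$ when $\log L<\Gamma$, and $LH(L)\ge1$ when $\log L\ge\Gamma+C\sqrt M$. Substituting $s=1+t$ proves the formula for $L_+$.

For $L_{\max}$, equation (4) gives $V(1,1)=(1+2V(1,1))\sum P_0P_1/(P_0+P_1)$. So $V(1,1)\asymp\mathbb E_{P_0}\min(1,P_1/P_0)$, and Lemma 7 applies. This proves Theorem 4.

For the corollary, the divergences are additive over identical annotators, and $\sqrt M=o(\log K)$. Below each threshold, Theorems 3 and 4 give the stated exponent. It is positive because $\mathsf d_s$ and $\mathsf d'_s$ are continuous at $s=1$.

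If $\mu\mathsf d_1>1$, the law of large numbers gives $H(1)\to1$, so $L_+=O(1)$ by (10). The same argument applies to $L_-$. If $\mu\mathsf c>1$, then $KV(1,1)\le CKe^{-\mathsf C}\to0$. Theorem 3 then gives the polynomial bounds. ∎

## F. Proof of Theorem 5

Each of the upper bounds came from a corrector, whose size $B$ we may take to be at most $N$. Put $n'=n/\log(2|\mathcal F|/\delta)$, and split the sample into two halves.

**Estimating the matrices.** Fix a label with prior $p$, and let $e_m=1-T^{mk}_{01}-T^{mk}_{10}\ge\tau$. By conditional independence, the covariances and the third central moment of the votes are
$$c_{ij}=p(1-p)e_ie_j,\qquad c_{123}=p(1-p)(1-2p)e_1e_2e_3.$$
With $\zeta=c_{123}/\sqrt{c_{12}c_{13}c_{23}}$, we obtain
$$1-2p=\frac{\zeta}{\sqrt{4+\zeta^2}},\qquad e_1=\sqrt{\frac{c_{12}c_{13}}{c_{23}\,p(1-p)}},\qquad e_m=\frac{c_{1m}}{p(1-p)e_1}\quad(m\ge2).$$
Finally, $T_{01}^{mk}$ is the mean vote of annotator $m$ minus $pe_m$.

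All denominators and radicands are at least $(\rho\tau)^{O(1)}$. Substitute the empirical moments from the first half and project the entries onto $[0,1]$. By Hoeffding's inequality, with probability $1-\delta/2$ the estimated and true laws of $Z$ given any $y$ are within total variation
$$\beta=(KM/(\rho\tau))^{O(1)}/\sqrt{n'}.$$

**Finding a corrector.** Put $B'=(n')^{1/4}$, which is at least $B$ for the stated sample size. For each $h,h'$, choose the function $g_{h,h'}$ with values in $[-B',B']$ that minimizes the worst-case bias under the estimated matrices.

The true corrector is feasible, and its bias under the estimated matrices is at most $3\varepsilon/8+2B'\beta$. The chosen function therefore has true bias at most $3\varepsilon/8+4B'\beta\le7\varepsilon/16$, once $C_0$ is large enough. The second half of the sample is large enough for Lemma 2 with size $B'$ and confidence $1-\delta/2$. ∎
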